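# Cost-Sensitive Online Classification with Regret Governed by Class Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order regret bounds for cost-sensitive hinge losses are stated in terms of the second-moment matrix of all samples, or of all gradients. We show that this pooled matrix can be replaced by a regularized *parallel sum* of the two class matrices, which measures how much the classes overlap. A deterministic algorithm achieves such a bound with $O(d^2)$ operations per round. A mixture version has regret that depends on the comparator's loss in place of the horizon, and on the comparator's norm only inside a log-determinant. For every cost ratio and every pair of class matrices, we prove an asymptotic lower bound that matches this regret up to an absolute constant and the contribution of one eigenvalue. As an application, when the rare class lies in a low-dimensional subspace, the regret bound does not depend on the number, norm or dimension of the majority samples.

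## 1 Introduction

Fraud screening, intrusion detection and medical monitoring all require labeling a stream in which one class is rare and costly to miss. Accuracy says little on such streams. Performance is instead measured by a weighted *sum* of sensitivity and specificity, or by a weighted misclassification *cost*.

Wang, Zhao and Hoi [2] reduced both metrics to cost-sensitive hinge losses, and Zhao et al. [1] added second-order information. The main theorem of [1] bounds the regret of their algorithm ACOG against a vector $u$ by
$$aD\sqrt{\gamma\,\mathrm{Tr}(\Sigma^{-1})\log\det\Sigma^{-1}},\qquad \Sigma^{-1}=I+\frac1\gamma\sum_t x_tx_t^\top .\tag{1}$$
Here the sum runs over update rounds, $D\ge\|u\|$ is the largest distance from $u$ to an iterate, and $a$ is $1$ or the cost ratio $\rho$, depending on the loss.

General-purpose methods give more. Full-matrix parameter-free algorithms [3, 4, 5] have regret about $\sqrt{u^\top(I+V)u\,\log\det(I+V)}$, where $V$ is the sum of the outer products of the gradients. For equal costs, exponential weights gives a small-loss bound whose complexity term is of order $d\log(T\|u\|)$ [6].

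However, all of these bounds pool the two classes. They charge for every direction in which the data vary, even when only one class varies there.

We propose Harmonic Cost-Sensitive Online Gradient Descent (HCOG), which replaces the pooled matrix by a parallel sum. For invertible matrices this is $A:B=(A^{-1}+B^{-1})^{-1}$, half of the harmonic mean. HCOG has the same order of running time as ACOG.

We then give a mixed version, MHCOG, whose analysis is our main result (Theorems 4 and 5). Consider the weighted hinge loss. Suppose the comparator has norm at most $U$ and loss at most $L$, and the cost-weighted class matrices are at most $LA$ and $LB$. For large $L$, the regret is
$$O\Big(\sqrt{\rho L\,\log\det\big(I+U^2(A:B)\big)}\Big).$$
No algorithm can do better, apart from the constant and the contribution of the largest eigenvalue. To our knowledge, neither the dependence on $A:B$ nor its optimality was known.

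Section 2 presents HCOG and its analysis. Section 3 presents MHCOG and the lower bound. Section 4 applies the results to anomaly detection, and Section 5 concludes. Proofs are in Appendix A and related work is in Appendix B.

## 2 Setup and Algorithm

### 2.1 Problem Setting

At round $t=1,\dots,T$, the learner receives $x_t\in\mathbb R^d$, outputs a score $p_t$, predicts its sign, and receives $y_t\in\{-1,+1\}$. The stream is arbitrary. Let $T_p,T_n$ count the positive and negative samples, and let $M_p,M_n$ count the mistakes on them. The metrics are
$$sum=\alpha_p\frac{T_p-M_p}{T_p}+\alpha_n\frac{T_n-M_n}{T_n},\qquad cost=c_pM_p+c_nM_n,$$
with $\alpha_p+\alpha_n=1$. Optimizing either one means minimizing $\rho M_p+M_n$, where $\rho=\frac{\alpha_pT_n}{\alpha_nT_p}$ or $\rho=\frac{c_p}{c_n}$. We assume that $\rho\ge1$ is given.

The two losses of [1] have the common form
$$\ell(z,y)=a_y\,(r_y-yz)_+,\qquad a_{+1}=a,\quad r_{+1}=r,\quad a_{-1}=r_{-1}=1 .$$
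Loss I has $(a,r)=(1,\rho)$, and loss II has $(a,r)=(\rho,1)$. Put
$$W=1+r,\qquad K=aW\le2\rho .$$
On $[-1,r]$, the loss is affine in $z$ and takes values in $[0,K]$. Clipping a score to this interval never increases its loss. We write
$$\hat L=\sum_t\ell(p_t,y_t),\qquad L(u)=\sum_t\ell(u^\top x_t,y_t),\qquad Regret(u)=\hat L-L(u).$$
The comparator is linear, as in [1], but our scores are not linear in $x_t$. Section 4 shows that this is necessary.

Write $\|v\|_A^2=v^\top Av$. The parallel sum [7] of positive semidefinite matrices is defined by
$$\|v\|^2_{A_1:\cdots:A_k}=\min\Big\{\sum_i\|v_i\|_{A_i}^2:\ \sum_iv_i=v\Big\}.\tag{2}$$
It is homogeneous and monotone in each argument. It is at most the parallel sum of any nonempty subfamily, and in particular at most each $A_i$.

### 2.2 Algorithm

The algorithm has three prediction rules. The first pays a penalty only on positive samples, the second only on negative samples, and the third in proportion to the loss suffered. The corresponding weights and matrices are
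$$\omega_1(p,y)=a\,\mathbb I_{(y=+1)},\qquad \omega_2(p,y)=\mathbb I_{(y=-1)},\qquad \omega_3(p,y)=\ell(p,y)/W,$$
$$G_{i,t}=\sum_{s\le t}\omega_i(p_s,y_s)\,x_sx_s^\top .$$
Thus $G_1=G_{1,T}$ and $G_2=G_{2,T}$ are the cost-weighted class matrices.

The parameters are $\lambda>0$, $\tau\in(0,1]$ and an *anchor* $j\in\{1,2,3\}$. Set $A_{j,t}=G_{j,t}$, and set $A_{i,t}=G_{i,t}+2\lambda I$ for $i\ne j$. Define
$$P_t=A_{1,t}:A_{2,t}:A_{3,t},\qquad N_t=\lambda I+\tau P_t,\qquad \Lambda=\log\det\Big(I+\frac\tau\lambda P_T\Big).$$
Note that $P_0=0$. Two of the three matrices $A_{i,t}$ are positive definite, so the minimizer in (2) is unique and linear in $v$. We write it as $v_i=E_{i,t}v$, where $\sum_iE_{i,t}=I$.

These maps split a new sample into three pieces. The algorithm uses the rule whose piece is largest:
$$\sigma_t=x_t^\top N_{t-1}^{-1}x_t,\qquad i_t\in\arg\max_i\big\|E_{i,t-1}^\top x_t\big\|_{N_{t-1}^{-1}} .\tag{3}$$

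To define the rules, take a linear score $m$ and a number $\sigma\ge0$. For $y=\pm1$, let
$$z^y=m+\tfrac12\,y\,a_yW\sigma,\qquad s^y=(r_y-yz^y)_+ .$$
With $\mathrm{clip}$ denoting projection onto $[-1,r]$, the rules are
$$S_1(m,\sigma)=\mathrm{clip}(z^{-1}),\qquad S_2(m,\sigma)=\mathrm{clip}(z^{+1}),\qquad S_3(m,\sigma)=-1+\frac{Ws^{-1}}{s^{+1}+s^{-1}} .$$
The superscripts on $z$ and $s$ are labels. We set $S_3=0$ if its denominator vanishes.

**Algorithm 1 (HCOG).** Start with $\theta_0=0$. For $t=1,\dots,T$:

1. Receive $x_t$, and compute $\sigma_t$ and $i_t$ by (3).
2. Set $\mu_t=WN_{t-1}^{-1}\theta_{t-1}$, and output $p_t=S_{i_t}(\mu_t^\top x_t,\sigma_t)$.
3. Receive $y_t$. Let $z_t$ be $z^{y_t}$, evaluated at $(\mu_t^\top x_t,\sigma_t)$.
4. If $\ell(z_t,y_t)>0$, set $\theta_t=\theta_{t-1}+a_{y_t}y_tx_t$. Otherwise set $\theta_t=\theta_{t-1}$.
5. Update the matrices $G_{i,t}$, $P_t$ and $N_t$.

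**Remark.** Each round takes $O(d^2)$ arithmetic operations. To see this, relabel the indices so that $j=1$, and put
$$\Gamma=\begin{pmatrix}A_1+A_2&A_1\\A_1&A_1+A_3\end{pmatrix},\qquad \Psi=\begin{pmatrix}A_1\\A_1\end{pmatrix}.$$
Then $E_2$ and $E_3$ are the two blocks of $\Gamma^{-1}\Psi$, and $P=A_1-\Psi^\top\Gamma^{-1}\Psi$. A round adds $O(1)$ outer products to $\Gamma$ and $\Psi$. By the Woodbury identity, $\Gamma^{-1}$, $P$ and $N^{-1}$ also change by $O(1)$ outer products. These updates and (3) need only $O(1)$ matrix-vector multiplications.

### 2.3 Theoretical Analysis

We first bound the regret and then the two metrics.

**Theorem 1.** *For every stream, every choice of $(\lambda,\tau,j)$ and every $u\in\mathbb R^d$, HCOG satisfies*
$$Regret(u)\le\frac{\lambda\|u\|^2+\tau\|u\|_{P_T}^2}{2W}+\frac{20K}{\tau}\,\Lambda .\tag{4}$$

**Remark.** To compare with earlier bounds, take $j=1$ and use only $P_T\preceq G_1$. Let $V=\sum_ta_{y_t}^2x_tx_t^\top$, which satisfies $V\succeq aG_1$. For $\gamma>0$, let $\Lambda_V=\log\det(I+V/\gamma)$. Setting $\lambda=\tau\gamma/a$ and optimizing $\tau$ gives
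$$Regret(u)\le7\sqrt{u^\top(\gamma I+V)u\;\Lambda_V}+20K\Lambda_V .\tag{5}$$
This is the form of the full-matrix bounds [3, 4, 5]. Replacing $\gamma$ by $a^2\gamma$ recovers the form (1), up to the constant and the additive term. Alternatively, use $\Lambda\le\tau\,\mathrm{Tr}(G_1)/\lambda$, take $\tau$ small, and optimize $\lambda$. This gives
$$Regret(u)\le7a\|u\|\Big(\sum_{t:\,y_t=+1}\|x_t\|^2\Big)^{1/2}\tag{6}$$
whenever the right side is positive. Compared with (1), the log-determinant factor and all negative samples have disappeared. Both (5) and (6) discard the overlap information in $P_T$.

The algorithm may also skip its update whenever $\ell(p_t,y_t)=0$. Since $\ell\ge0$, applying the theorem to the retained rounds restricts all matrices to rounds with positive loss, as in (1).

In the next two theorems, $R(u)$ is the right side of (4).

**Theorem 2.** *With $\rho=\frac{\alpha_pT_n}{\alpha_nT_p}$, HCOG satisfies, for every $u$,*
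$$sum\ge1-\frac{\alpha_n}{T_n}\big[L(u)+R(u)\big].$$

**Theorem 3.** *With $\rho=\frac{c_p}{c_n}$, HCOG satisfies, for every $u$,*
$$cost\le c_n\big[L(u)+R(u)\big].$$

**Remark.** Like (1), the tuned bounds use parameters chosen in hindsight. This can be avoided because our losses are bounded. For $n\ge2$ experts with losses in $[0,K]$, the weighted loss of AdaHedge [8] exceeds the loss $L'$ of any expert by $O(\sqrt{KL'\log n}+K\log n)$, with an absolute constant. Run $n$ copies of the algorithm on a dyadic parameter grid, and average their scores with the AdaHedge weights. Since $\ell$ is affine on $[-1,r]$, this attains the bound of every copy at that additive price.

## 3 Enhanced Algorithm with Mixing

The term $\|u\|_{P_T}^2$ in (4) grows quadratically with the comparator's margins, as does $u^\top Vu$ in (5). We now replace it by the comparator's loss.

### 3.1 Mixed Algorithm

The term arises because the regularizer $\|v\|_{P_t}^2$ is centered at zero. We therefore run one learner for each center $w\in\mathbb R^d$ and average them. The ridge term stays centered at zero, which keeps $d$ out of the bound. Define
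$$\Phi_t(v,w)=\sum_{s\le t}\ell(v^\top x_s,y_s)+\frac{\lambda\|v\|^2+\tau\|v-w\|_{P_t}^2}{2W},\qquad F_t(w)=\min_v\Phi_t(v,w).$$
Let $\mu_t(w)$ minimize $\Phi_{t-1}(\cdot,w)$. Let $q_t$ be the probability density
$$q_t(w)\propto\exp\Big(-\frac\tau K\Big[F_{t-1}(w)+\frac{\lambda\|w\|^2}{2W}\Big]\Big).$$

**Algorithm 2 (MHCOG).** For $t=1,\dots,T$:

1. Receive $x_t$, and compute $\sigma_t$ and $i_t$ by (3).
2. Output $p_t=\mathbb E_{w\sim q_t}\,S_{i_t}(\mu_t(w)^\top x_t,\sigma_t)$.
3. Receive $y_t$, and update $G_{i,t}$, $P_t$ and $N_t$.

**Theorem 4.** *For every stream, every choice of $(\lambda,\tau,j)$ and every $u\in\mathbb R^d$, MHCOG satisfies*
$$Regret(u)\le\tau L(u)+\frac{2\lambda\|u\|^2}{W}+\frac{21K}{\tau}\,\Lambda .\tag{7}$$
*Theorems 2 and 3 hold for MHCOG with this value of $R(u)$. In particular, if $\|u\|\le U$, $L(u)\le L$ and $\lambda=\tau WL/U^2$, then*
$$Regret(u)\le3\tau L+\frac{21K}{\tau}\log\det\Big(I+\frac{U^2P_T}{WL}\Big).\tag{8}$$

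**Remark.** The function $F_t$ is convex, and each of its values is the value of a convex quadratic program. Hence $q_t$ is log-concave, and standard samplers apply [9]. The average in step 2 may be replaced by a single draw whose law is within total variation distance $\delta$ of $q_t$. On any fixed stream, (7) then holds in expectation with an extra term $K\delta T$. Unlike HCOG, this algorithm stores the past samples, and we do not claim $O(d^2)$ time for it.

### 3.2 Optimality

Fix $U>0$ and positive semidefinite matrices $A$ and $B$. Call a stream and a comparator *$L$-admissible* if
$$\|u\|\le U,\qquad L(u)\le L,\qquad G_1\preceq LA,\qquad G_2\preceq LB .$$
The stream may have any length. Let $R^*(L)$ be the infimum, over all possibly randomized learners, of the worst expected regret on $L$-admissible pairs. Let $\nu_1\ge\dots\ge\nu_d$ be the eigenvalues of $A:B$, and put
$$\Lambda_1=\sum_{i\ge1}\log\Big(1+\frac{U^2\nu_i}{W}\Big),\qquad \Lambda_2=\sum_{i\ge2}\log\Big(1+\frac{U^2\nu_i}{W}\Big).$$

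**Theorem 5.** *For both losses, every $\rho\ge1$, and all $U,A,B$ with $A:B\ne0$,*
$$\frac1{50}\sqrt{K\Lambda_2}\le\liminf_{L\to\infty}\frac{R^*(L)}{\sqrt L}\le\limsup_{L\to\infty}\frac{R^*(L)}{\sqrt L}\le16\sqrt{K\Lambda_1}.$$
*MHCOG attains the upper bound.*

**Remark.** If the largest eigenvalue contributes at most half of $\Lambda_1$, the two sides agree up to an absolute constant. The theorem then determines the joint dependence of the regret on the cost ratio, the comparator norm and both class matrices.

## 4 Application to Online Anomaly Detection

We now specialize the bounds to streams in which the positive samples are anomalies.

**Corollary 6.** *Let $\|u\|\le U$ and $L(u)\le L$. The following hold with suitable parameters.*

*(a) Let $\mathbb R^d=H_0\oplus H_+\oplus H_-$ be an orthogonal decomposition unknown to the learner, with $\dim H_0=k\ge1$ and $\dim H_+=d_+$. Suppose the positive samples lie in $H_0\oplus H_+$ and have norm at most $X$, and the negative samples lie in $H_0\oplus H_-$. With $\iota=\log(2+T_pX^2U^2)$, MHCOG satisfies*
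$$Regret(u)=O\big(\sqrt{\rho Lk\iota}+\rho(k\iota+d_+)\big).$$

*(b) If all samples have norm at most $X$, HCOG satisfies*
$$Regret(u)=O\big(UX\sqrt{aL/W}+aU^2X^2/W\big).$$

In (a), only the shared dimension $k$ multiplies $L$. The case $H_+=\{0\}$ places no condition on the negative samples. For loss II, write $\bar L=\alpha_nL/T_n$. Theorem 2, applied to MHCOG, gives
$$sum\ge1-\bar L-O\Big(\sqrt{\frac{\bar Lk\iota}{T_p}}+\frac{k\iota+d_+}{T_p}\Big).$$
Part (b) bounds the learner's own hinge loss with leading constant one. It depends on neither $T$ nor $d$.

Two examples explain the form of these results. In both, $e_1,\dots,e_T$ are orthonormal.

*Nonlinear scores are necessary.* Let $x_t=\pm e_t$ with independent uniform signs, and let all labels be negative. The comparator $u=-\sum_tx_t$ has zero loss. A learner that scores with a vector chosen before seeing $x_t$ has expected regret at least $T$. This covers ACOG and every online linear optimization algorithm that does not look at $x_t$. With $j=1$, however, $P_T=0$, and (4) tends to zero as $\lambda\to0$.

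*The ridge inside $P_T$ is necessary.* Let $x_t=e_t$, and let each label be positive with probability $1/(1+a)$, independently. Then $G_1:G_2=0$, and some $u$ with $\|u\|\le r\sqrt T$ has zero loss. Yet every learner has expected loss at least $KT/(1+a)=K\,\mathbb E[T_p]$. This example also explains the term $\rho d_+$ in (a).

## 5 Conclusion

The regret of cost-sensitive online classification is governed by the parallel sum of the class matrices. HCOG obtains this dependence in quadratic time, and MHCOG obtains the minimax rate in the sense of Theorem 5. The regret bounds in Theorems 1 and 4 hold on every finite stream. The lower bound is asymptotic and omits one eigenvalue.

Open problems include (i) attaining (7) in $O(d^2)$ time per round and (ii) maintaining the parallel sum with a sketch.

## Appendix A: Proofs of Theorems

### A.1 Three Lemmas

The first lemma shows that rule (3) pays only for the parallel sum.

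**Lemma A.** *For any scores $p_t\in[-1,r]$,*
$$\sum_{t=1}^T\min\{1,\ \omega_{i_t}(p_t,y_t)\,\sigma_t\}\le20\Lambda/\tau .$$

**Proof.** Fix $t$ with $x=x_t\ne0$. Write $i=i_t$, $\sigma=\sigma_t$ and $\omega=\omega_i(p_t,y_t)$. Matrices without a time index refer to time $t-1$.

Every decomposition of a vector $v$ has the form $v_k=E_kv+\delta_k$ with $\sum_k\delta_k=0$. The cross terms vanish by optimality of $(E_kv)_k$, so
$$\sum_k\|v_k\|_{A_k}^2=\|v\|_P^2+\sum_k\|\delta_k\|_{A_k}^2 .$$
We claim that
$$\sum_k\|\delta_k\|_{A_k}^2\ge\lambda\|\delta_i\|^2+\|\delta_i\|_P^2\ge\|\delta_i\|_N^2 .\tag{9}$$
The second inequality holds because $\tau\le1$. For the first, let $k,l$ be the other two indices, so that $\delta_k+\delta_l=-\delta_i$.

- If $i=j$, the $i$-th term is at least $\|\delta_i\|_P^2$. The other two sum to at least $2\lambda(\|\delta_k\|^2+\|\delta_l\|^2)\ge\lambda\|\delta_i\|^2$.
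- If $i\ne j$, the $i$-th term is at least $\lambda\|\delta_i\|^2$. The other two sum to at least $\|\delta_i\|_P^2$, by (2) applied to $-\delta_i=0+\delta_k+\delta_l$.

This proves (9).

Put $\xi=x^\top\delta_i$ and $\tilde x=E_i^\top x$. Cauchy–Schwarz gives $\|\delta_i\|_N^2\ge\xi^2/\sigma$. Round $t$ adds $\omega xx^\top$ to $A_i$ and does not decrease the other two matrices. Therefore
$$\|v\|_{P_t}^2\ge\|v\|_P^2+\min_{\xi\in\mathbb R}\Big[\frac{\xi^2}\sigma+\omega(\tilde x^\top v+\xi)^2\Big]=\|v\|_P^2+\frac{\omega(\tilde x^\top v)^2}{1+\omega\sigma}.$$

Since $\sum_kE_k^\top x=x$, rule (3) and the triangle inequality give $\|\tilde x\|_{N^{-1}}^2\ge\sigma/9$. By the matrix determinant lemma,
$$\log\frac{\det N_t}{\det N_{t-1}}\ge\log\Big(1+\frac\tau9\cdot\frac{\omega\sigma}{1+\omega\sigma}\Big)\ge\frac\tau{10}\cdot\frac{\omega\sigma}{1+\omega\sigma}\ge\frac\tau{20}\min\{1,\omega\sigma\}.$$
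Here we used $\log(1+s)\ge0.9s$ on $[0,1/9]$. Rounds with $x_t=0$ contribute nothing. Summing over $t$ and using $N_0=\lambda I$ completes the proof. ∎

The second lemma gives the penalty of each rule.

**Lemma B.** *For all $m\in\mathbb R$, $\sigma\ge0$, $i$ and $y$, the score $p=S_i(m,\sigma)$ satisfies*
$$\ell(p,y)\le\min\{K,\ell(z^y,y)\}+K\min\{1,\omega_i(p,y)\sigma\}.$$

**Proof.** We have $p\in[-1,r]$, so $\ell(p,y)\le K$. It therefore suffices to show that
$$\ell(p,y)\le\ell(z^y,y)+K\omega_i(p,y)\sigma .$$
Note that $0\le z^{+1}-z^{-1}=(1+a)W\sigma/2\le K\sigma$.

Let $i\in\{1,2\}$. Then $p=\mathrm{clip}(z^h)$, with $h=-1$ for $i=1$ and $h=+1$ for $i=2$. Hence $\ell(p,y)\le\ell(z^h,y)$, which settles the case $y=h$. If $y\ne h$, then $\omega_i(p,y)=a_y$. The claim follows because $\ell(\cdot,y)$ is $a_y$-Lipschitz.

Let $i=3$. The definition of $S_3$ gives, for both labels,
$$\ell(z^y,y)=\frac{s^{+1}+s^{-1}}W\,\ell(p,y).$$
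This also holds when $s^{+1}+s^{-1}=0$. Moreover, $s^{+1}+s^{-1}\ge W-(z^{+1}-z^{-1})\ge W(1-a\sigma)$. Hence
$$\ell(p,y)-\ell(z^y,y)\le a\sigma\,\ell(p,y)=K\omega_3(p,y)\sigma .\qquad∎$$

The third lemma relates the shifted score $z^y$ to the growth of a regularized objective.

**Lemma C.** *Let $N\succ0$, and suppose $\Phi(v)\ge\Phi(\mu)+\|v-\mu\|_N^2/(2W)$ for all $v$. Evaluate $z^y$ at $m=\mu^\top x$ and $\sigma=x^\top N^{-1}x$. Then, for all $v$,*
$$\Phi(v)+a_y(r_y-y\,v^\top x)\ge\Phi(\mu)+a_y(r_y-yz^y).$$

**Proof.** With $\delta=v-\mu$, completing the square gives
$$\frac{\|\delta\|_N^2}{2W}-a_yy\,\delta^\top x\ge-\frac{a_y^2W\sigma}2=-a_yy\,(z^y-m).\qquad∎$$

### A.2 Proof of Theorem 1

Let $\chi_t=\mathbb I_{(\ell(z_t,y_t)>0)}$, and define
$$Q_t(v)=\sum_{s\le t}\chi_s\,a_{y_s}(r_{y_s}-y_sv^\top x_s)+\frac{\|v\|_{N_t}^2}{2W}.$$
The quadratic $Q_{t-1}$ has minimizer $\mu_t$ and Hessian $N_{t-1}/W$. Since $N_t\succeq N_{t-1}$,
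$$\min Q_t\ge\min Q_{t-1}+\ell(z_t,y_t).$$
This is immediate if $\chi_t=0$, and follows from Lemma C if $\chi_t=1$. As $\min Q_0=0$,
$$\sum_t\ell(z_t,y_t)\le Q_T(u)\le L(u)+\frac{\|u\|_{N_T}^2}{2W}.$$
Lemmas A and B give $\hat L\le\sum_t\ell(z_t,y_t)+20K\Lambda/\tau$, which proves (4). ∎

### A.3 Proofs of Theorems 2 and 3

A mistake on a positive sample has $p_t\le0$, so its loss is at least $ar=\rho$. A mistake on a negative sample has loss at least $1$. Hence $\rho M_p+M_n\le\hat L\le L(u)+R(u)$.

As in [1], the respective choices of $\rho$ give
$$sum=1-\frac{\alpha_n}{T_n}(\rho M_p+M_n),\qquad cost=c_n(\rho M_p+M_n).$$
Both theorems follow. The argument applies to any algorithm with regret at most $R(u)$. ∎

### A.4 Proof of Theorem 4

Let $z_t(w)$ be $z^{y_t}$ evaluated at $(\mu_t(w)^\top x_t,\sigma_t)$, and put $D_t(w)=\min\{K,\ell(z_t(w),y_t)\}$.

Apply Lemma B for each $w$, and average over $q_t$. The functions $\ell(\cdot,y)$ and $\omega_i(\cdot,y)$ are affine on $[-1,r]$, and $\min\{1,\cdot\}$ is concave. Also, $i_t$ and $\sigma_t$ do not depend on $w$. Jensen's inequality and Lemma A therefore give
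$$\hat L\le\sum_t\mathbb E_{q_t}D_t+20K\Lambda/\tau .\tag{10}$$

By strong convexity, $\Phi_{t-1}(\cdot,w)$ satisfies the hypothesis of Lemma C with $\mu=\mu_t(w)$ and $N=N_{t-1}$. Since $P_t\succeq P_{t-1}$, we have $\Phi_t(v,w)\ge\Phi_{t-1}(v,w)+\ell(v^\top x_t,y_t)$. The hinge loss dominates both zero and its affine part, so
$$F_t(w)-F_{t-1}(w)\ge\ell(z_t(w),y_t)\ge D_t(w).$$

Let $\kappa=\tau\lambda/(KW)$, and define
$$Z_t=\mathbb E_{w\sim\mathcal N(0,I/\kappa)}\,e^{-\tau F_t(w)/K}.$$
Then $Z_0=1$. For $s\in[0,1]$, we have $e^{-\tau s}\le1-(1-e^{-\tau})s\le1-\frac{\tau s}{1+\tau}$. Thus
$$\log\frac{Z_t}{Z_{t-1}}\le\log\mathbb E_{q_t}e^{-\tau D_t/K}\le-\frac{\tau\,\mathbb E_{q_t}D_t}{K(1+\tau)} .$$
Summing over $t$ gives
$$\sum_t\mathbb E_{q_t}D_t\le-(1+\tau)\frac K\tau\log Z_T .\tag{11}$$

It remains to bound $Z_T$ from below. For any $C\succeq0$, Gaussian integration gives
$$\mathbb E_{w\sim\mathcal N(0,I/\kappa)}\,e^{-\|u-w\|_C^2/2}=\frac{\exp\big(-\frac\kappa2u^\top C(\kappa I+C)^{-1}u\big)}{\sqrt{\det(I+C/\kappa)}}\ge\frac{e^{-\kappa\|u\|^2/2}}{\sqrt{\det(I+C/\kappa)}} .$$
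Use $F_T(w)\le\Phi_T(u,w)$, and take $C=\tau^2P_T/(KW)$, so that $C/\kappa=\tau P_T/\lambda$. This yields
$$-\frac K\tau\log Z_T\le L(u)+\frac{\lambda\|u\|^2}W+\frac{K\Lambda}{2\tau}.\tag{12}$$
Combining (10)–(12) with $1+\tau\le2$ proves (7). Inequality (8) follows by substitution, and the metric bounds follow from A.3.

For the sampled version, Lemma A, (11) and (12) hold on every realization. So does (10), with $D_t(w_t)$ in place of $\mathbb E_{q_t}D_t$, where $w_t$ is the draw. The conditional mean of $D_t(w_t)$ is at most $\mathbb E_{q_t}D_t+K\delta$. This proves the claim in the remark after the theorem. ∎

### A.5 Proof of Theorem 5

**Upper bound.** Take $j=1$, $\tau=\sqrt{7K\Lambda_1/L}$ and $\lambda=\tau WL/U^2$. For large $L$, we have $\tau\le1$. On an admissible stream,
$$P_T\preceq L\,\big(A:(B+\varepsilon I)\big),\qquad \varepsilon=2\lambda/L\to0 .$$
Evaluating (2) at a minimizer for $\varepsilon=0$ shows that $A:(B+\varepsilon I)\to A:B$. Hence the log-determinant in (8) is at most $\Lambda_1+o(1)$, uniformly over admissible streams. The regret is then at most $(6\sqrt7+o(1))\sqrt{KL\Lambda_1}$, and $6\sqrt7<16$.

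**Lower bound.** We may assume $\Lambda_2>0$. We may also assume that the learner clips its scores. Let $e_1,\dots,e_d$ be orthonormal eigenvectors of $A:B$ for $\nu_1,\dots,\nu_d$. The stream performs a noisy binary search in each plane spanned by $e_{2k-1}$ and $e_{2k}$ with $\nu_{2k}>0$.

*Parameters.* Put $\xi_k=U^2\nu_{2k}/W$, and define
$$(\zeta_k,J_k)=\begin{cases}(1,\ \lfloor\log_4\xi_k\rfloor)&\text{if }\xi_k\ge4,\\(\sqrt{\xi_k}/2,\ 1)&\text{if }\xi_k<4.\end{cases}$$
In both cases,
$$\zeta_k\le1,\qquad 4^{J_k}\zeta_k^2\le\xi_k,\qquad \zeta_k^2J_k\ge\tfrac14\log(1+\xi_k).$$
For the last inequality when $\xi_k\ge4$, use $\log(1+\xi_k)\le(2J_k+3)\log2\le4J_k$. Since $\nu_{2k}\ge\nu_{2k+1}$, we obtain $\Omega:=\sum_k\zeta_k^2J_k\ge\Lambda_2/8$. Set
$$\varphi_k=\zeta_k^2J_k/\Omega,\qquad T_0=L/(3W),\qquad n_k=\lfloor\varphi_kT_0/J_k\rfloor .$$

*The stream.* Labels are independent and are positive with probability $1/(1+a)$. Then $a_yy$ has mean $0$ and variance $a$.

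Plane $k$ receives $J_k$ consecutive blocks of $n_k$ rounds. Let $Y_{k,h}$ be the sum of $a_{y_t}y_t$ over block $h$. Define
$$b_{k,h}=\mathbb I_{(Y_{k,h}>0)},\qquad \vartheta_{k,h}=\sum_{g\le h}2^{-g}b_{k,g}\in[0,1].$$
Every round of block $h$ presents the same sample, which depends only on earlier labels:
$$x_{k,h}=\frac{\zeta_kW}{U\sqrt{2\varphi_k}}\,2^{h-1}\big(e_{2k-1}-\vartheta_{k,h-1}e_{2k}\big).$$
The comparator is
$$u=U\sum_k\sqrt{\varphi_k/2}\,\big(\vartheta_{k,J_k}e_{2k-1}+e_{2k}\big).$$
It satisfies $\|u\|\le U$ and
$$u^\top x_{k,h}=\frac{\zeta_kW}2\sum_{g=h}^{J_k}2^{h-1-g}\,b_{k,g}\in[0,W/2]\subseteq[-1,r].\tag{13}$$

*Admissibility.* The squared norms of the samples in plane $k$ sum to at most
$$n_k\,\frac{\zeta_k^2W^2}{U^2\varphi_k}\cdot\frac{4^{J_k}}3\le\frac{T_0W^2\xi_k}{3U^2}=\frac{L\nu_{2k}}9 .$$
Hence $\sum_tx_tx_t^\top\preceq\frac L9(A:B)$.

Let $\mathcal E$ be the event that every block in plane $k$ has at most $2n_k/a$ positive labels, for all $k$. By Hoeffding's inequality, $\Pr(\mathcal E^c)$ decays exponentially in $L$. On $\mathcal E$,
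$$G_1\preceq2\sum_tx_tx_t^\top\preceq LA,\qquad G_2\preceq\sum_tx_tx_t^\top\preceq LB .$$
By (13), we also have $L(u)\le W(aT_p+T_n)\le3WT_0=L$ on $\mathcal E$. So the pair is admissible on this event.

*Regret.* We have $\ell(z,y)\ge\ell(0,y)-a_yyz$, with equality on $[-1,r]$. The score $p_t$ is independent of $y_t$. Together with (13), this gives
$$\mathbb E\,Regret(u)\ge\sum_{k,h}\mathbb E\big[Y_{k,h}\,u^\top x_{k,h}\big]=\sum_{k,h}\frac{\zeta_kW}4\,\mathbb E\,(Y_{k,h})_+ .$$
The equality holds because the bits $b_{k,g}$ with $g>h$ are independent of the centered variable $Y_{k,h}$.

By the central limit theorem and uniform integrability, $\mathbb E(Y_{k,h})_+=(1+o(1))\sqrt{an_k/(2\pi)}$. The sum is therefore $1+o(1)$ times
$$\frac W4\sqrt{\frac{aT_0}{2\pi}}\sum_k\sqrt{\zeta_k^2J_k\varphi_k}=\frac14\sqrt{\frac{KL\Omega}{6\pi}}\ge\frac{\sqrt{KL\Lambda_2}}{4\sqrt{48\pi}} .$$
The regret never exceeds $KT_0$, so $\mathcal E^c$ contributes at most $o(1)$ to its expectation. Some label sequence in $\mathcal E$ must therefore attain the displayed value, up to a factor $1-o(1)$ that does not depend on the learner. Finally, $4\sqrt{48\pi}<50$. ∎

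### A.6 Proof of Corollary 6

(a) Take $j=1$. For $v=v_++v_-$ with $v_\pm\in H_\pm$, use the decomposition $(v_-,v_+,0)$ in (2). Since $G_1v_-=G_2v_+=0$, we get $\|v\|_{P_T}^2\le2\lambda\|v\|^2$. By the Courant–Fischer theorem, at most $k$ eigenvalues of $P_T$ exceed $2\lambda$.

Since $P_T\preceq G_1$, its rank is at most $k+d_+$ and its trace is at most $aT_pX^2$. By concavity of the logarithm,
$$\Lambda\le k\log\Big(1+\frac{\tau aT_pX^2}{k\lambda}\Big)+2\tau d_+ .$$
With $\lambda=\tau kKW/U^2$, the first term is at most $k\iota$. Then (7) gives
$$Regret(u)\le\tau L+2\tau kK+\frac{21Kk\iota}\tau+42Kd_+ .$$
Choose $\tau=\min\{1,\sqrt{Kk\iota/L}\}$, and recall that $K\le2\rho$.

(b) Take $j=3$, so that $\mathrm{Tr}\,P_T\le\mathrm{Tr}\,G_{3,T}\le X^2\hat L/W$. For $\varepsilon\in(0,\frac12]$, set $\lambda=21aX^2/\varepsilon$ and $\tau=\min\{1,2aW^2/(\lambda U^2)\}$. Substituting $\Lambda\le\tau\,\mathrm{Tr}(P_T)/\lambda$ and $\|u\|_{P_T}^2\le U^2\,\mathrm{Tr}\,P_T$ into (4) gives
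$$Regret(u)\le\frac{\lambda U^2}{2W}+\frac{21aX^2}\lambda\,\hat L=\frac{21aX^2U^2}{2W\varepsilon}+\varepsilon\hat L .$$
Since $\hat L\le L+Regret(u)$, it follows that $Regret(u)\le2\varepsilon L+21aX^2U^2/(W\varepsilon)$. Optimizing $\varepsilon$ completes the proof. ∎

## Appendix B: Related Work

### B.1 Cost-Sensitive Classification

The two losses, and the passage from regret to $sum$ and $cost$, are due to [1, 2]. ACOG builds on confidence-weighted learning and AROW [10]. Like those methods, it keeps one matrix for both classes.

### B.2 Online Learning

Log-determinant potentials are used for regression in [11, 12] and for the second-order Perceptron in [13]. The closest regret bounds are the pooled full-matrix bounds [3, 4, 5] and the hinge-loss bound of Qian, Rakhlin and Zhivotovskiy [6].

Perceptron and surrogate-gap analyses [13, 14] bound the learner's mistakes rather than its hinge loss. Montasser, Shetty and Zhivotovskiy [15] obtain regret $\sqrt{Td\log(1+2UX)}$ against the number of margin errors, using a cover of exponential size. Their benchmark differs from ours, and we make no claim about it.

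Several of our tools adapt known ideas:

- Rules $S_1$ and $S_2$ are optimistic predictions [16] with a guessed label. A bound such as (6) is what optimism suggests for a constant guess. Virtual labels also appear in [17].
- Rule $S_3$ normalizes over the two labels, in the spirit of [18].
- The Gaussian prior calculation follows [19]. Running exponential weights over local learners resembles the chaining forecaster of [20].
- The lower bound uses blocks of random labels along a binary search, as in [21]. Adaptive designs with geometrically growing scales are used for regression in [22].

### B.3 Parallel Sums

The parallel sum and its variational description are due to Anderson and Duffin [7]. The new steps here are the selection rule (3) with Lemma A, the mixture over centers that preserves the resulting matrix, and the minimax characterization in terms of $A:B$.
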